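\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newcommand{\R}{\mathds{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\NE}{\mathcal{N}}
\newcommand{\fun}{\mathcal{F}}
\newcommand{\soft}{\mathbb{S}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Om}{\widehat{\Omega}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hX}{\widehat{X}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\adj}{adj}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A short convergence proof for the distributed recovery\\ of jointly sparse signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DJ-IST is a reweighted soft thresholding algorithm with which the nodes of a network recover sparse signals with a common support, exchanging only indices. The main theorem of Fosson, Matamoros, Ant\'on-Haro and Magli states that, for a small reweighting parameter, the iterates converge to an explicit local minimum of a discontinuous cost functional. We give a short, self-contained proof. A single asymptotic relation yields the stabilization of the signs, the convergence and the formula for the limit. A bound on the iterates that does not depend on the thresholds then shows that the limit is a strict local minimum for almost all sensing matrices. The same bound makes it unnecessary to assume anything about the magnitude of the iterates.
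\end{abstract}

\section{Introduction}\label{sec:intro}
In distributed compressed sensing \cite{dua05}, each node of a network takes a few linear measurements of its own sparse signal. When the signals share their support, the nodes can help each other by comparing their support estimates. The algorithm DJ-IST \cite{fos16} does so at a low communication cost: each node runs iterative soft thresholding, and lowers the threshold of the components that its neighbors consider non-zero. The main result on DJ-IST \cite[Theorem 2]{fos16} is that, for a sufficiently small reweighting parameter $\alpha$, the iterates converge to a local minimum of a functional with concave penalization, and that the limit has a closed form.

The only proof that we know is the original one. It obtains descent from a surrogate functional, argues separately that the signs settle, and studies a switched linear system to bound the iterates. An assumption on the magnitude of the iterates then excludes the switching, a rank condition is inferred from boundedness, and the Banach fixed-point theorem is applied. The rank step is incomplete, since a bounded orbit may converge to a saddle point (see Section~\ref{sec:remarks}).

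General results on non-convex descent methods do not offer a shortcut. The Kurdyka--\L{}ojasiewicz approach \cite{att13} gives convergence of bounded sequences to critical points, which need not be minima. In \cite{wan19}, sign stability is proved for reweighted $\ell_1$ methods with $\ell_p$ penalization. In \cite{bai24}, the center stable manifold theorem is used to show that damped reweighted methods avoid strict saddle points from almost every initial point. The last two works assume bounded level sets. DJ-IST is undamped and has a prescribed initial point, and its functional is neither continuous nor coercive.

Our purpose is to prove the theorem directly, from two observations. First, once the support is fixed, the active components $x(t)$ of a node satisfy
\[
Hx(t)+\lambda\alpha\, q(t)\longrightarrow \text{constant},
\]
where $H$ is invertible and $q(t)$ encodes the signs. Since $x(t+1)-x(t)\to0$ and $q(t)$ takes finitely many values, $q(t)$ is eventually constant and $x(t)$ converges. Second, the iterates stay in a ball that does not depend on $\alpha$, whereas a limit with more active components than measurements would have norm of order $1/\alpha$. This excludes saddle points. No surrogate functional, switched system or fixed-point theorem is needed.

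Some ingredients are borrowed. The stabilization of the support, and the idea that activating a zero component makes the functional jump, come from \cite{fos16}. The descent estimate is the usual one for thresholding and reweighted methods \cite{dau04,lu14}. The uniform bound is an instance of the boundedness of successive projections onto finitely many hyperplanes, due to Aharoni, Duchet and Wajnryb \cite{aha84} (see also \cite{bar91}). That fact was reproved in \cite{mes96} by induction on the dimension, and extended in \cite{bau26} by induction on the number of subspaces, with convexity used to handle varying relaxations. We prove the case we need by writing down a convex Lyapunov function, so none of these results is assumed.

Sections~\ref{sec:model} and~\ref{sec:algorithm} recall the model and the algorithm. Section~\ref{sec:convergence} contains the proof, followed by a comparison of our statement with the printed one.

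\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\Pi_L$ for the orthogonal projection onto a subspace $L$, and $[r]_+:=\max\{r,0\}$. The indicator $\ind(r)$ equals $1$ if $r\ne0$ and $0$ otherwise. The functions $\ind$, $\sgn$, $|\cdot|$ and the product $\circ$ act entrywise. The matrix $A_S$ consists of the columns of $A$ indexed by $S$.

\section{Network model}\label{sec:model}
The network is a finite undirected graph with node set $\V$. The neighborhood $\NE_v$ of a node $v$ includes $v$, and $d_v:=|\NE_v|$. Node $v$ holds a sensing matrix $A_v\in\R^{m\times n}$, $m<n$, and measurements $y_v\in\R^m$. In the application $y_v=A_vx_v^\star$, possibly with noise, where the $x_v^\star$ are jointly sparse. Here $y_v$ is arbitrary and may depend on $A_v$.

The analysis in \cite{fos16} takes the sensing matrices from a continuous distribution. We accept either meaning of this: $A_v$ has a density, or it has independent entries without atoms. In both cases, by Fubini's theorem, a non-zero polynomial in the entries of $A_v$ vanishes with probability zero. This is the only property that we use.

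\section{Optimization problem and algorithm}\label{sec:algorithm}
Fix $\alpha,\beta,\lambda,\tau>0$ and an integer $p\ge0$. As in \cite{fos16}, we assume throughout that $\tau\|A_v\|^2<1$ for all $v\in\V$. For $r\geq0$ let
\[
g(r):=\int_0^r[\beta-u]_+\,\mathrm{d}u .
\]
This penalty is non-negative, concave and non-decreasing. On $[0,\beta]$ it equals $\beta r-r^2/2$ and is strictly increasing. For $X=(x_v)_{v\in\V}$, with $x_v\in\R^n$, the cost functional is
\begin{equation}\label{eq:F}
\fun(X):=\sum_{v\in\V}\Big\{\frac{\tau}{2}\|y_v-A_vx_v\|^2+\lambda\sum_{i=1}^n g\big(\alpha|x_{v,i}|+h_{v,i}(X)\big)\Big\},
\qquad h_{v,i}(X):=\frac1{d_v}\sum_{u\in\NE_v}\ind(x_{u,i}).
\end{equation}
The normalization by $\tau$ is discussed in Section~\ref{sec:remarks}. Let $\soft_\theta(r):=\sgn(r)[|r|-\theta]_+$. DJ-IST starts from $x_v(0)=A_v\T y_v$ and iterates
\begin{equation}\label{eq:algo}
\begin{split}
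z_v(t)&=x_v(t)+\tau A_v\T\big(y_v-A_vx_v(t)\big),\\
w_{v,i}(t)&=\big[\beta-\alpha|x_{v,i}(t)|-h_{v,i}(X(t))\big]_+,\\
x_{v,i}(t+1)&=\soft_{\lambda\alpha w_{v,i}(t)}\big(z_{v,i}(t)\big),
\end{split}
\end{equation}
with one exception: a zero component that has already switched $p$ times from zero to non-zero is kept at zero.

Each component therefore changes status at most $2p+1$ times. From some time $t_0$ on, $x_v(t)$ has a constant support $\Om_v$, whose elements we call active, and $h_{v,i}(X(t))$ has a constant value $\hh_{v,i}\in[0,1]$. The theorem in \cite{fos16} is stated under the standing assumption that $\alpha|x_{v,i}(t)|<\beta-\hh_{v,i}$ at all times \cite[Assumption 2]{fos16}. We only keep the following consequence of it.

\begin{assumption}\label{ass}
$\hh_{v,i}<\beta$ for all $v\in\V$ and $i\in\Om_v$.
\end{assumption}

This holds automatically if $\beta>1$, as in the simulations of \cite{fos16}.

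\section{Convergence of DJ-IST}\label{sec:convergence}
We bound the iterates, show that their increments vanish, and then identify the limit.

\subsection{Boundedness}
\begin{lemma}\label{lem:bound}
There is a constant $R$, depending only on the $A_v$ and the $y_v$, such that $\|x_v(t)\|\le R$ for all $v$ and $t$.
\end{lemma}
\begin{proof}
Fix a node and drop the index $v$. Call a \emph{move} the replacement of a point by a point of the segment that joins it to its orthogonal projection onto a hyperplane. Write $A\T A=\sum_j\sigma_j^2a_ja_j\T$ and $A\T y=\sum_j\sigma_j^2\eta_ja_j$, where $\sigma_j>0$ and the $a_j$ are an orthonormal basis of the row space of $A$. The gradient step is
\[
z=x+\sum_j\tau\sigma_j^2\,(\eta_j-a_j\T x)\,a_j .
\]
Since the $a_j$ are orthonormal and $\tau\sigma_j^2<1$, this is a succession of moves towards the hyperplanes $a_j\T x=\eta_j$. Thresholding a component, or setting it to zero, is a move towards a coordinate hyperplane. We append the coordinate hyperplanes, with their unit normals, to the list $(a_j,\eta_j)$. It now suffices to find a convex function $\Psi\ge\|\cdot\|^2$, depending only on this list, that does not increase under projection onto any listed hyperplane. By convexity no move increases $\Psi$, so $\|x(t)\|^2\le\Psi(A\T y)$.

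Let $\mathcal{L}$ be the finite family of all intersections of the subspaces $a_j^\perp$, including $\R^n$. Choose $M>1$ such that
\begin{equation}\label{eq:M}
(1+|\eta_j|)^2<(M-1)\|\Pi_La_j\|^2\qquad\text{whenever $L\in\mathcal{L}$ and $\Pi_La_j\ne0$},
\end{equation}
and set
\[
\Psi(x):=\max_{L\in\mathcal{L}}\big\{\|\Pi_Lx\|^2+M^{\codim L}\big\}.
\]
This function is convex and at least $\|x\|^2$. Let $x'$ be the projection of $x$ onto the $j$th hyperplane, let $L$ attain the maximum in $\Psi(x')$, and let $k:=\codim L$. If $\Pi_La_j=0$, then $\Pi_Lx'=\Pi_Lx$, and so $\Psi(x')\le\Psi(x)$.

The case $\Pi_La_j\neq0$ cannot occur. Comparing $L$ with $\R^n$ gives $\|x'-\Pi_Lx'\|^2\le M^k$. As $a_j\T x'=\eta_j$, it follows that $|a_j\T\Pi_Lx'|\le(1+|\eta_j|)M^{k/2}$. The subspace $L':=L\cap a_j^\perp$ is the orthogonal complement of $\Pi_La_j$ in $L$, and comparing $L$ with $L'$ gives
\[
(M-1)M^k\le\|\Pi_Lx'\|^2-\|\Pi_{L'}x'\|^2=\frac{(a_j\T\Pi_Lx')^2}{\|\Pi_La_j\|^2}\le\frac{(1+|\eta_j|)^2M^k}{\|\Pi_La_j\|^2},
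\]
which contradicts \eqref{eq:M}.
\end{proof}

\subsection{Numerical convergence}\label{sec:numerical}
For $t\ge t_0$ the nodes evolve independently. Fix a node $v$ with $\Om_v\neq\emptyset$, drop the index $v$, and restrict all vectors in $\R^n$ to the active components. Put
\[
B:=A_{\Om},\qquad s(t):=\sgn x(t),\qquad \Delta(t):=x(t+1)-x(t).
\]
The entries of $x(t+1)$ are non-zero, so \eqref{eq:algo} reads
\begin{equation}\label{eq:step}
\Delta(t)=\tau B\T\big(y-Bx(t)\big)-\lambda\alpha\,s(t+1)\circ w(t).
\end{equation}

\begin{proposition}\label{prop:num}
$\Delta(t)\to0$.
\end{proposition}
\begin{proof}
Let $f(x):=\frac\tau2\|y-Bx\|^2+\lambda\sum_{i\in\Om}g(\alpha|x_i|+\hh_i)$. Since $g$ is concave and $w_i(t)=g'(\alpha|x_i(t)|+\hh_i)\ge0$, in one step the $i$th term of the sum grows by at most
\[
\alpha w_i(t)\big(|x_i(t+1)|-|x_i(t)|\big)\le\alpha w_i(t)\,s_i(t+1)\,\Delta_i(t).
\]
Expanding the square and using \eqref{eq:step}, we get
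\[
f(x(t+1))-f(x(t))\le-\|\Delta(t)\|^2+\frac\tau2\|B\Delta(t)\|^2\le-\frac12\|\Delta(t)\|^2 .
\]
As $f\ge0$, the series $\sum_t\|\Delta(t)\|^2$ converges.
\end{proof}

\subsection{Point convergence}
The final support depends on $\alpha$, so we choose $\alpha$ small for all possible supports at once. Let $Q$ be the finite set of non-zero numbers of the form $\pm(\beta-k/d_v)$, with $v\in\V$ and $k\in\{0,\dots,d_v\}$. We call $A\in\R^{m\times n}$ \emph{generic} if, for every non-empty $S\subseteq\{1,\dots,n\}$ and every $q\in Q^S$:
\begin{itemize}
\item when $|S|>m$, the vector $q$ is not in the row space of $A_S$;
\item when $|S|\le m$, the matrix $G:=A_S\T A_S$ is invertible and $G^{-1}q$ has no zero entry.
\end{itemize}
A matrix with a continuous distribution is generic with probability one. Indeed, the first condition holds if the first $m+1$ columns of $A_S$, with the row $q\T$ appended, have non-zero determinant. The second holds if $\det(G)\prod_i(\adj(G)q)_i\neq0$. These finitely many polynomials are non-zero, as one sees by taking $A_S=[\,I\;\;0\,]$ in the first case and $G=I$ in the second.

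\begin{lemma}\label{lem:cand}
Fix $v$, a non-empty $S$ and $q\in Q^S$. With $B:=(A_v)_S$, let
\[
H:=\tau B\T B-\lambda\alpha^2I,\qquad \xi:=H^{-1}\big(\tau B\T y_v-\lambda\alpha q\big).
\]
For all sufficiently small $\alpha>0$, $H$ is invertible and the following holds: if $A_v$ is generic and $\|\xi\|\le R$, then $|S|\le m$, $H$ is positive definite, and $\xi$ has no zero entry.
\end{lemma}
\begin{proof}
$H$ is invertible once $\lambda\alpha^2$ is below every positive eigenvalue of $\tau B\T B$. Let $A_v$ be generic. If $|S|>m$, there is $u\in\ker B$ with $u\T q\ne0$. Multiplying $H\xi=\tau B\T y_v-\lambda\alpha q$ by $u\T$ gives $u\T\xi=u\T q/\alpha$, so $\|\xi\|>R$ for small $\alpha$. If $|S|\le m$, then $H$ is positive definite near $\alpha=0$, and the derivative of $\xi$ at $\alpha=0$ is $-\frac\lambda\tau(B\T B)^{-1}q$. Each entry of $\xi$ is thus strictly monotone near $\alpha=0$, hence non-zero for all small $\alpha>0$.
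\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm}
There is $\alpha_0>0$, independent of $p$, such that the following holds for every $\alpha\in(0,\alpha_0)$ under Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] $X(t)$ converges to a point $\hX$. From some time $t_1\geq t_0$ on, the active components of $x_v(t)$ have a constant sign vector $s_v$, and they converge to
\begin{equation}\label{eq:limit}
\xi_v=\big[\tau B_v\T B_v-\lambda\alpha^2I\big]^{-1}\big[\tau B_v\T y_v-\lambda\alpha\,s_v\circ(\beta-\hh_v)\big],\qquad B_v:=(A_v)_{\Om_v}.
\end{equation}
\item[(b)] If the $A_v$ are generic, and hence with probability one for continuously distributed sensing matrices, $\hX$ is a strict local minimum of $\fun$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\alpha_0$ so that $\alpha_0R<\min_{r\in Q}|r|$ and Lemma~\ref{lem:cand} applies on $(0,\alpha_0)$ to each of the finitely many triples $(v,S,q)$. By Assumption~\ref{ass},
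\begin{equation}\label{eq:below}
\alpha R+\hh_{v,i}<\beta\qquad\text{for all }i\in\Om_v .
\end{equation}

(a) We use the notation of Section~\ref{sec:numerical}. By Lemma~\ref{lem:bound} and \eqref{eq:below}, $w(t)=\beta-\hh-\alpha|x(t)|$. Substitute this in the right-hand side of \eqref{eq:step} and replace $x(t)$ there by $x(t+1)$, at a cost of $O(\|\Delta(t)\|)$. Since $s(t+1)\circ|x(t+1)|=x(t+1)$, Proposition~\ref{prop:num} gives
\begin{equation}\label{eq:key}
Hx(t)+\lambda\alpha\,q(t)\longrightarrow\tau B\T y,\qquad q(t):=s(t)\circ(\beta-\hh)\in Q^{\Om},
\end{equation}
where $H=\tau B\T B-\lambda\alpha^2I$. Subtracting consecutive terms, we find $q(t+1)-q(t)\to0$. As $Q$ is finite, $q(t)$ is eventually constant, and so is $s(t)$. As $H$ is invertible, \eqref{eq:key} now says that $x(t)$ converges to \eqref{eq:limit}.

(b) We have $\|\xi_v\|\le R$. By Lemma~\ref{lem:cand}, the matrix $H=H_v$ of each node is positive definite and $\xi_v$ has no zero entry. Thus the supports of $\hX$ are exactly the $\Om_v$, and every $X$ near $\hX$ has a pattern $P:=\ind(X)\ge\ind(\hX)$. There are finitely many patterns, so we can treat them one at a time.

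Suppose that $P=\ind(\hX)$. Then $\fun(X)$ is, up to a constant, the sum over the nodes of the functions $f$ of Proposition~\ref{prop:num}. By \eqref{eq:below}, near $\xi_v$ the function $f$ of node $v$ is quadratic, with gradient $H_v(x-\xi_v)$. Hence $\fun(X)>\fun(\hX)$ unless $X=\hX$.

Suppose instead that $P$ has an additional non-zero entry $(v,i)$. Let $\fun_P$ be the continuous function obtained from \eqref{eq:F} by computing all the averages $h$ from $P$. No term of $\fun_P(\hX)$ is smaller than the corresponding term of $\fun(\hX)$, and one is strictly larger. Indeed, if $i\in\Om_u$ for some $u\in\NE_v$, the argument of $g$ in the term $(u,i)$ starts below $\beta$, by \eqref{eq:below}, and grows by at least $1/d_u$. Otherwise, the argument in the term $(v,i)$ starts at $0$ and grows by at least $1/d_v$. So $\fun_P(\hX)>\fun(\hX)$, and by continuity $\fun(X)=\fun_P(X)>\fun(\hX)$ for all $X$ near $\hX$ with pattern $P$.
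\end{proof}

\subsection{Remarks on the statement}\label{sec:remarks}
Two facts on which the original proof rests are now consequences. Lemma~\ref{lem:bound} and \eqref{eq:below} give the magnitude condition \cite[Assumption 2]{fos16} for the active components. Moreover, for $t\ge t_1$, \eqref{eq:step} becomes $x(t+1)-\xi_v=(I-H_v)(x(t)-\xi_v)$. For generic matrices the eigenvalues of $H_v$ lie in $(0,1)$, so this map is a contraction and the convergence is geometric.

Theorem~\ref{thm} differs from the printed form of \cite[Theorem 2]{fos16} in three details.
\begin{enumerate}
\item The limit there is written for $\lambda=1$, and with a plus sign in front of $\alpha s_v$. This sign is a misprint: the switched system from which the formula is derived in \cite{fos16} has the minus sign of \eqref{eq:limit}.
\item The factor $\tau$ in \eqref{eq:F} is missing from the definition of $\fun$ in \cite{fos16}, although it appears in the last step of the proof there. It is needed, because the limit satisfies $\tau B\T(y-B\xi)=\lambda\alpha\,s\circ w\neq0$, which is stationarity for \eqref{eq:F}. Equivalently, one may keep the unscaled functional and use the thresholds $\tau\lambda\alpha w_{v,i}$. This is Theorem~\ref{thm} with $\tau\lambda$ in place of $\lambda$.
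\item The signs $s_v$ are read in \cite{fos16} at a time $t_1$ from which the support is constant. The argument there, like ours, shows that the signs are eventually constant, so $t_1$ is understood to be late enough for this too.
\end{enumerate}

Finally, some condition on the sensing matrices is necessary in part (b). Take a single node with $A=(1,1)$, $y=1$, $\beta>1$, $\tau<1/2$, and a small $\alpha$. The two components stay equal and positive, because $z_i=(1-2\tau)x_i+\tau\ge\tau>\lambda\alpha\beta$. By part (a), both converge to $c=(\tau-\lambda\alpha(\beta-1))/(2\tau-\lambda\alpha^2)$. However,
\[
\fun(c+\varepsilon,c-\varepsilon)=\fun(c,c)-\lambda\alpha^2\varepsilon^2
\]
for small $\varepsilon$, so the limit is a saddle point. The orbit is bounded although the active columns are linearly dependent. Boundedness alone therefore does not give the rank condition, and Lemma~\ref{lem:cand} supplies the missing step.

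\section{Conclusion}
The convergence of DJ-IST and the expression of its limit follow from one descent inequality and from the relation \eqref{eq:key}, for arbitrary sensing matrices. Local minimality follows, for generic matrices, because the iterates are bounded independently of the thresholds. For $\beta>1$, no assumption on the trajectory is left. The bound uses only that thresholding moves each component towards zero, so it also holds for hard thresholding and for any other reweighting rule.

\end{document}
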